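# How biased can a fitted mixed-effects model be in cluster randomized trials with a baseline period? Sharp bounds under informative cluster sizes

Claude

*Autonomous unpublished manuscript*

Short title: Worst-case bias of mixed-effects models in PB-CRTs

**Abstract**

In a parallel cluster randomized trial with a baseline period (PB-CRT) and informative cluster sizes, mixed-effects estimators are inconsistent for the participant-average and cluster-average treatment effects (pATE, cATE). Lee and Li (2024) derived their limits in terms of an unspecified intracluster correlation, and observed numerically that the exchangeable model has little bias. We determine the worst-case asymptotic bias of this model when its variance components are estimated by likelihood. With equal allocation and equal sizes in the two periods, the bias for the pATE is at most $c(\mathrm{CV})\,\sigma/\sqrt{\bar K}$. Here $\bar K$ and CV are the mean and coefficient of variation of cluster-period size, $\sigma$ is the fitted residual standard deviation, and $c(\mathrm{CV})\le\min(0.85\,\mathrm{CV},\sqrt8)$ is explicit. The bound places no restriction on treatment effect heterogeneity or the true correlation structure, and its constant is the best possible for every CV. Sharp bounds also hold for the cATE and for stepped-wedge trials. When sizes differ between periods, the robustness can fail, and we give weights that restore it. Finally, we show that the unweighted nested-exchangeable model approximates the cATE rather than the pATE, with a sharp error bound.

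## 1. Introduction

When the effect of an intervention varies with cluster size, a cluster randomized trial is said to have informative cluster sizes. The participant-average treatment effect (pATE) and the cluster-average treatment effect (cATE) then differ. In a parallel trial, an analysis with an exchangeable correlation structure generally estimates neither (Wang et al., 2022; Kahan et al., 2024).

Lee and Li (2024) studied the parallel design with a baseline period (PB-CRT). Assuming that each cluster has the same size in both periods, they derived the limits of the exchangeable and nested-exchangeable mixed-effects estimators (EME, NEME) and of their inverse-size weighted versions (EMEw, NEMEw). Each limit is a weighted average effect whose weights depend on the limiting intracluster correlation (ICC). The EME and EMEw estimators nevertheless had little bias in their simulations. For populations with two cluster sizes, they located the least favorable ICC. They left open how to weight a mixed model when sizes differ between periods, and conjectured that their findings extend to stepped-wedge trials (SW-CRTs).

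Later work has derived the corresponding limits for crossover trials (Lee et al., 2025) and established the robustness of fixed-effects models under non-informative enrollment (Lee & Li, 2026). Other work removes the bias by changing the estimator, through standardization (Fang et al., 2025) or size-by-treatment interactions (Lee, Harhay & Li, 2026). To our knowledge, no bound that is uniform over treatment effect heterogeneity is available for the ordinary mixed-model coefficient.

No such bound can follow from the limit formulas alone, because at a fixed ICC the bias is proportional to the heterogeneity. However, the ICC is estimated, and heterogeneity raises the estimate. We use this constraint to obtain:

i. the exact worst-case bias constants of the EME and EMEw estimators, for PB-CRTs and SW-CRTs;

ii. a bound for arbitrary cluster-period sizes, with weights that direct the EME model to the pATE or cATE;

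iii. the estimand that the NEME model approximates, with a sharp error bound; and

iv. a bias bound for the EMEw estimator with any number of clusters.

Two ideas behind these results are known. At fixed positive variance components, the random-intercept estimator approaches the fixed-effects estimator as clusters grow (Maddala, 1971). In parallel trials, mixed models shift toward the cATE (Kahan et al., 2024). Our bounds are uniform, allow the fitted variance components to be small or zero, and have explicit constants.

We define the estimands in Section 2 and the models in Section 3. We state the results in Section 4, evaluate them numerically in Section 5, and conclude in Section 6. All proofs are in the Appendix.

## 2. Potential outcomes framework & estimands

Consider $I$ clusters observed in periods $j=0,\dots,J-1$. We omit the cluster index $i$ when describing a generic cluster. A cluster has $K_j\ge1$ participants in period $j$, total size $N=\sum_jK_j$, and size fractions $f=(K_j/N)_j$. Its treatment sequence is $X\in\{0,1\}^J$, with mean $p$ and covariance matrix $\Sigma\neq0$.

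Participant $k$ in period $j$ has potential outcomes $Y_{jk}(0)$ and $Y_{jk}(1)$, and we observe $Y_{jk}=Y_{jk}(X_j)$. Effects may therefore vary across participants, clusters and calendar periods, but not with exposure time. Let $\bar Y$ be the vector of observed cluster-period means, and put

$$\Delta_j=\frac1{K_j}\sum_k\{Y_{jk}(1)-Y_{jk}(0)\},\qquad Q=\sum_{j,k}(Y_{jk}-\bar Y_j)^2 .$$

We make two assumptions throughout.

**A1.** The sizes and potential outcomes of different clusters are independent and identically distributed. Sizes are bounded, outcomes have finite second moments, and $E[Q]>0$.

**A2.** Sequences are assigned by simple or complete randomization, independently of sizes and potential outcomes.

None of our constants depends on the upper bound for the sizes. The estimands are

$$\mathrm{pATE}=\frac{\sum_j\Sigma_{jj}E[K_j\Delta_j]}{\sum_j\Sigma_{jj}E[K_j]},\qquad \mathrm{cATE}=\frac{\sum_j\Sigma_{jj}E[\Delta_j]}{\sum_j\Sigma_{jj}} .$$

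A PB-CRT has $J=2$, $X_0=0$ and $P(X_1=1)=\pi$. The estimands then reduce to $E[K_1\Delta_1]/E[K_1]$ and $E[\Delta_1]$, as in Lee and Li (2024). In other designs, periods are combined with the overlap weights $\Sigma_{jj}=p_j(1-p_j)$, as in Lee and Li (2026).

We call a trial **balanced** if $f$ is the same for all clusters and there is a $\kappa\in(0,1)$ with

$$(\Sigma f)_j=\kappa\,\Sigma_{jj}\quad\text{for all }j .$$

The total size $N$ may vary freely and be informative. For a balanced trial, put

$$T=\sum_jf_j\Sigma_{jj},\qquad \Delta=\frac1T\sum_jf_j\Sigma_{jj}\Delta_j .$$

There are two main examples (Appendix A.1).

a. **PB-CRT with a fixed follow-up fraction $f_1$.** Here $\kappa=f_1$ and $T=f_1\pi(1-\pi)$. The setting $K_0=K_1$ of Lee and Li (2024) has $\kappa=1/2$.

b. **Standard SW-CRT.** There are $q\ge2$ equally likely sequences, $J=q+1$ periods, and equal sizes across periods within each cluster. Here $\kappa=q/\{2(q+1)\}$ and $T=(q-1)/(6q)$.

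In both examples, $\mathrm{pATE}=E[N\Delta]/E[N]$ and $\mathrm{cATE}=E[\Delta]$.

## 3. Analytic models

### 3.1 Exchangeable and nested-exchangeable models

The NEME working model is

$$Y_{ijk}=\mu_j+X_{ij}\delta+\alpha_i+\gamma_{ij}+\varepsilon_{ijk},$$

where $\alpha_i,\gamma_{ij},\varepsilon_{ijk}$ are independent centered normal variables with variances $r\sigma^2$, $g\sigma^2$ and $\sigma^2$, and $r,g\ge0$. The EME model sets $g=0$ and has ICC $r/(1+r)$. Neither model is assumed to be correct. Write

$$\mathsf K=\operatorname{diag}(K_j),\quad G=g\,\mathrm I_J+r\mathbf 1\mathbf 1',\quad W=(\mathsf K^{-1}+G)^{-1},\quad e=\bar Y-\mu-\delta X .$$

Up to a constant, minus twice the log-likelihood of a cluster is

$$\ell=N\log\sigma^2+\log\det(\mathrm I_J+\mathsf KG)+\frac{Q+e'We}{\sigma^2}. \tag{3.1}$$

### 3.2 Weighting and estimation

Let $w>0$ be a function of a cluster's sizes. The weighted maximum likelihood (ML) estimator minimizes $\sum_iw_i\ell_i$ over all parameters. The choice $w=1$ gives EME and NEME, and $w=1/N$ gives EMEw and NEMEw. Write $E_w[\,\cdot\,]=E[w\,\cdot\,]/E[w]$.

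A **population fit** is a global minimizer of $E_w[\ell]$, that is, a pseudo-true value in the sense of White (1982). We do not require it to be unique.

**Lemma 1.** *Population fits exist. As $I\to\infty$, the distance from the weighted ML estimator to the set of population fits tends to zero in probability. When $w=1$, the same holds for restricted maximum likelihood (REML). At every population fit,*

$$\sigma^2\le\min_y E_w\Big[\sum_{j,k}(Y_{jk}-y)^2\Big]\Big/E_w[N].$$

From now on, $(\delta,\sigma,r,g)$ denotes any population fit. By the last inequality, $\sigma$ may be replaced in every upper bound by the correspondingly weighted standard deviation of the outcome.

## 4. Worst-case bias of the fitted estimators

When a cluster has the same size $K$ in all periods, write $\bar K=E[K]$, $H=1/E[1/K]$ and $\mathrm{CV}=\mathrm{SD}(K)/\bar K$. Define

$$c(x)=\max_{s\ge0}\left[\frac{8x^2s^2}{(1+s)\{(s+2)^2+x^2s^2\}}\right]^{1/2}. \tag{4.1}$$

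Table 1 summarizes the results for PB-CRTs.

**Table 1.** Bounds on asymptotic bias in a PB-CRT with $\pi=1/2$, valid for all distributions satisfying A1 and A2.

| Model | Weight $w$ | Sizes | Estimand | Bound on absolute bias divided by $\sigma$ |
|---|---|---|---|---|
| EME | $1$ | $K_0=K_1$ | pATE | $c(\mathrm{CV})/\sqrt{\bar K}$ (sharp) |
| EMEw | $1/K$ | $K_0=K_1$ | cATE | $c\big(\sqrt{\bar K/H-1}\big)/\sqrt H$ (sharp) |
| EME | $1+K_1/K_0$ | any | pATE | $2\sqrt{E[N^2/K_0]\,E[K_1^2/(K_0N)]}\,/E[K_1]$ |
| EME | $1/K_0+1/K_1$ | any | cATE | $2\sqrt{E[N^2/(K_0K_1)]\,E[K_1/(K_0N)]}$ |
| NEME | $1$ | $K_0=K_1$ | cATE | $\sqrt{8\bar K\operatorname{Var}(1/K)}$ (sharp) |

### 4.1 Exchangeable model in balanced trials (EME and EMEw)

For a balanced trial, let

$$n=E_w[N],\qquad v=\frac{\operatorname{Var}_w(N)}{n^2},\qquad \tau_w=\frac{E_w[N\Delta]}{n}.$$

In the examples of Section 2, $\tau_w$ is the pATE when $w=1$ and the cATE when $w=1/N$. Also let

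$$\lambda=\frac1{1-\kappa},\qquad C=\frac{\kappa}{(1-\kappa)^2T},\qquad \Gamma_\lambda(s,v)=\frac{vs^2}{(1+s)\{(s+\lambda)^2+vs^2\}} .$$

**Theorem 1.** *Consider the exchangeable model in a balanced trial.*

*(a) Every population fit satisfies*

$$|\delta-\tau_w|\le\sigma\sqrt{\frac{C\,\Gamma_\lambda(rn,v)}{n}} . \tag{4.2}$$

*(b) Fix the design, the fractions $f$, the weight function $w$, and $v>0$. Suppose that $\kappa\le1/2$ or $v\le27$. Over all distributions satisfying A1 and A2 with these $f$ and $v$,*

$$\sup\frac{\sqrt n\,|\delta-\tau_w|}{\sigma}=\sqrt{C\max_{s\ge0}\Gamma_\lambda(s,v)} . \tag{4.3}$$

The proof is in Appendices A.3 and A.4. The supremum is approached along distributions with $n\to\infty$, so the order $n^{-1/2}$ is also exact. The condition $\kappa\le1/2$ covers the equal-size PB-CRT and every standard SW-CRT.

The reason for the bound is as follows. The EME weights depart appreciably from participant weights only when $Nr$ is not large. Treatment effect heterogeneity contributes to the between-cluster variation, so a likelihood fit can have small $r$ only if the heterogeneity is small.

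**Corollary 1 (PB-CRT).** *If $K_0=K_1$, then*

$$|\delta_{EME}-\mathrm{pATE}|\le\frac{c(\mathrm{CV})\,\sigma}{\sqrt{4\pi(1-\pi)\bar K}},\qquad |\delta_{EMEw}-\mathrm{cATE}|\le\frac{c\big(\sqrt{\bar K/H-1}\big)\,\sigma}{\sqrt{4\pi(1-\pi)H}} .$$

*In neither bound can $c(x)$ be reduced at any $x>0$. Moreover, $c(x)\le\min(0.85x,\sqrt8)$.*

**Corollary 2 (SW-CRT).** *In a standard SW-CRT, the sharp bound is*

$$|\delta_{EME}-\mathrm{pATE}|\le\frac{\sigma}{\sqrt{\bar K}}\left[\frac{12q^2}{(q-1)(q+2)^2}\max_{s\ge0}\Gamma_\lambda(s,\mathrm{CV}^2)\right]^{1/2},\qquad\lambda=\frac{2(q+1)}{q+2}.$$

*The right side is at most $\sqrt{3/(2q)}\;c(\mathrm{CV})\,\sigma/\sqrt{\bar K}$. The same statements hold for EMEw and the cATE, with $H$ and $\bar K/H-1$ in place of $\bar K$ and $\mathrm{CV}^2$.*

For the exchangeable model, Corollary 2 confirms the extension conjectured by Lee and Li (2024), provided effects do not depend on exposure time. At the same $\bar K$ and CV, the worst case in a SW-CRT is strictly smaller than in a PB-CRT.

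### 4.2 Exchangeable model with arbitrary cluster-period sizes

We now drop balance. Define

$$F_j=K_j\{\Sigma_{jj}-(\Sigma f)_j\},\qquad \tau^{F}_w=\frac{E_w[\sum_jF_j\Delta_j]}{E_w[\sum_jF_j]} .$$

The $F_j$ are nonnegative, because $\operatorname{Cov}(X_j,X_l)\le\operatorname{Var}(X_j)$ for binary variables.

**Theorem 2.** *For any design and sizes with $E_w[\sum_jF_j]>0$, every population fit of the exchangeable model satisfies*

$$|\delta-\tau^F_w|\le\sigma\,\frac{\sqrt{E_w[N]\,E_w[f'\Sigma f]}}{E_w[\sum_jF_j]} . \tag{4.4}$$

*The statement becomes false if the right side is multiplied by a constant smaller than one.*

In a PB-CRT, $F_0=0$, $F_1=\pi(1-\pi)K_0K_1/N$ and $f'\Sigma f=\pi(1-\pi)(K_1/N)^2$. With $w=1$, $\tau^F_w$ is the fixed-effects limit in Equation 4.5 of Lee and Li (2024). The EME model therefore stays close to the fixed-effects limit, which need not be close to the pATE when $K_0/K_1$ varies between clusters (Section 5).

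Theorem 2 also answers the question of how to weight the model in that case:

$$w=1+\frac{K_1}{K_0}\ \text{ gives }\ \tau_w^F=\mathrm{pATE},\qquad w=\frac1{K_0}+\frac1{K_1}\ \text{ gives }\ \tau^F_w=\mathrm{cATE}. \tag{4.5}$$

Both are ordinary cluster-level weights, and they recover EME and EMEw when $K_0=K_1$. Substituting them in (4.4) gives the third and fourth rows of Table 1. Multiplying all sizes by $m$ divides those entries by $\sqrt m$.

### 4.3 Nested-exchangeable model (NEME and NEMEw)

Let $\bar\Delta=\sum_j\Sigma_{jj}\Delta_j/\operatorname{tr}\Sigma$, so that $E[\bar\Delta]=\mathrm{cATE}$.

**Theorem 3.** *Consider any population fit of the nested-exchangeable model.*

*(a) Suppose that $(\Sigma\mathbf 1)_j/J=\kappa_0\Sigma_{jj}$ for all $j$, with $\kappa_0<1$. This holds with $\kappa_0\le1/2$ for PB-CRT and standard stepped-wedge sequences. Then, for arbitrary sizes,*

$$|\delta-E_w[\bar\Delta]|\le\sigma\sqrt{\frac{E_w[N]\max_jE_w[K_j^{-2}]}{(1-\kappa_0)\operatorname{tr}\Sigma}} .$$

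*(b) In a PB-CRT with $K_0=K_1=K$,*

$$|\delta-E_w[\Delta_1]|\le\sigma\sqrt{\frac{2\,E_w[K]\operatorname{Var}_w(1/K)}{\pi(1-\pi)}} ,$$

*and the constant 2 cannot be reduced.*

Suppose that all sizes in a PB-CRT are multiplied by $m$ while the outcome variance stays bounded. The unweighted NEME limit is then within $O(m^{-1/2})$ of the cATE, so its bias for the pATE is $\mathrm{cATE}-\mathrm{pATE}+O(m^{-1/2})$. With $K_0=K_1$, NEMEw similarly approximates $E[\Delta_1/K]/E[1/K]$. To approximate the pATE with this model, one should use $w=K_1$.

### 4.4 A finite number of clusters

Let $\hat\delta_{FEw}$ be the difference between arms in the unweighted mean of $\bar Y_{i1}-\bar Y_{i0}$. Under complete randomization it is unbiased for the cATE (Lee & Li, 2024, Section 4.4).

**Proposition 1.** *In a PB-CRT with $I/2$ clusters per arm, fit the exchangeable model by ML with $w=1/K_0+1/K_1$. For every data set with $\sum_iQ_i>0$,*

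$$|\hat\delta-\hat\delta_{FEw}|\le\frac{2\hat\sigma}{I}\left[\sum_i\frac{N_i^2}{K_{i0}K_{i1}}\;\sum_i\frac{K_{i1}}{K_{i0}N_i}\right]^{1/2}.$$

*If $K_0=K_1$ and $\sum_iQ_i>0$ almost surely, then for every even $I$,*

$$|E[\hat\delta_{EMEw}]-\mathrm{cATE}|\le\sigma_Y\sqrt{8/H},\qquad \sigma_Y^2=\min_yE\Big[\frac1N\sum_{j,k}(Y_{jk}-y)^2\Big].$$

## 5. Evaluation of the bounds

The values in this section are computed from the formulas above. Table 2 gives the sharp constant for PB-CRTs.

**Table 2.** The constant in Corollary 1.

| CV | 0.25 | 0.5 | 0.75 | 1 | 2 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $c(\mathrm{CV})$ | 0.21 | 0.41 | 0.58 | 0.73 | 1.17 | 2.83 |

For example, with equal allocation, $\bar K=100$ and $\mathrm{CV}=0.5$, no pattern of treatment effects can give the EME estimator an asymptotic bias above $0.041\sigma$.

Estimating the ICC is essential to these results. Take two equally likely cluster-period sizes $m$ and $5m$, with treatment effects $\delta_1$ and $\delta_2$. If the ICC is held at the least favorable value $1/(1+m\sqrt{10})$ found by Lee and Li (2024), the EMEw bias is $0.065\,|\delta_1-\delta_2|$ for every $m$. If it is estimated, Corollary 1 bounds the bias by $0.53\,\sigma/\sqrt m$ for all $\delta_1$ and $\delta_2$.

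The restriction on sizes is also essential. Let $\pi=1/2$ and $K_1=3m$ in every cluster, and let $(K_0,\Delta_1)$ equal $(m,-1)$ or $(9m,1)$ with equal probability. Then $\mathrm{pATE}=\mathrm{cATE}=0$, but Theorem 2 gives

$$|\delta_{EME}-\tfrac12|\le2.11\,\sigma/\sqrt m .$$

With bounded outcome variance, the unweighted EME bias tends to $1/2$ as $m$ grows. With either weight in (4.5), it tends to zero.

## 6. Discussion

The limit formulas of Lee and Li (2024) use the estimating equation for the treatment effect. Adding the likelihood condition for the variance components turns them into guarantees that involve only the design, the size distribution and the residual standard deviation. These are quantities that trialists already specify when planning a trial.

The results have several limitations. The bias generally persists as $I\to\infty$ with a fixed size distribution, so it can still affect confidence intervals in trials with many small clusters. Consistent estimators remain preferable when the bound is large relative to the anticipated standard error.

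Sharpness in Theorem 1 is over all distributions with a given CV, and a particular size distribution may have a smaller worst case. We have not determined the sharp constant when both $\kappa>1/2$ and $v>27$, or in Theorem 3(a). The proofs do not cover moment estimators of the ICC, covariate adjustment, or exposure-time effects, which cause a separate bias in SW-CRTs (Kenny et al., 2022).

### 6.1 Conclusions

In balanced PB-CRTs and SW-CRTs, the worst-case bias of the fitted exchangeable model is of order $\sigma/\sqrt{\bar K}$ for the pATE, with an explicit constant. When the ratio of baseline to follow-up size varies between clusters, the weights in (4.5) preserve this order. In large clusters, the unweighted nested-exchangeable coefficient should be read as an approximation to the cATE.

## A Appendix

Since $w$ depends only on sizes, $X$ has the same law under $E_w$ and remains independent of sizes and potential outcomes. Conversely, any such law can serve as the weighted law, by reweighting it with $1/w$. In A.2–A.6 we therefore write $E$ for $E_w$, except in the proofs of the corollaries.

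### A.1 Design constants

In a PB-CRT, the only nonzero entry of $\Sigma$ is $\Sigma_{11}=\pi(1-\pi)$, which gives example (a).

In a standard SW-CRT, $X_j=1\{S\le j\}$ with $S$ uniform on $\{1,\dots,q\}$. Thus $p_j=j/q$ and $\sum_lX_l=q+1-S$. It follows that

$$(\Sigma\mathbf 1)_j=-\operatorname{Cov}(X_j,S)=p_j\Big(\frac{q+1}2-\frac{j+1}2\Big)=\frac q2\,\Sigma_{jj}.$$

Also $\operatorname{tr}\Sigma=(q^2-1)/(6q)$. Dividing by $J=q+1$ gives example (b).

### A.2 Convergence and first-order conditions

*Proof of Lemma 1.* Let $\mathbb P$ denote the $w$-weighted sample average, and let $Z=(\mathrm I_J,X)$. Minimizing (3.1) over $\mu,\delta,\sigma^2$ leaves, up to a constant,

$$\hat L(G)=\mathbb P\log\det(\mathrm I_J+\mathsf KG)+\mathbb P[N]\log\hat S(G),\qquad \hat S(G)=\min_{\mu,\delta}\mathbb P[Q+e'We],$$

with $\hat\sigma^2=\hat S(G)/\mathbb P[N]$. Since $K_j\ge1$,

$$(1+g+Jr)^{-1}\mathrm I_J\preceq W\preceq\mathsf K,\qquad\det(\mathrm I_J+\mathsf KG)\ge1+g+Jr. \tag{A.1}$$

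Also $\mathbb P[Q]\le\hat S(G)\le\hat S(0)$. Hence $\hat L(G)\le\hat L(0)$ implies

$$\log(1+g+Jr)\le\mathbb P[N]\log\{\hat S(0)/\mathbb P[Q]\}.$$

The right side converges in probability to a finite constant. The sample minimizers therefore lie in a fixed compact set with probability tending to one. The same argument applied to the population criterion shows that population fits exist.

The sizes take finitely many values. Each average entering $\hat L$ and the least squares solution is therefore a finite sum of sample moments multiplied by continuous functions of $G$. The matrix $E[Z'WZ]$ is positive definite because $\Sigma\ne0$. Thus $\hat L$ and the minimizing $(\mu,\delta,\sigma^2)$ converge in probability, uniformly on compact sets of $G$, to their continuous population versions. On such a set, the population criterion exceeds its minimum by a positive amount outside any open neighborhood of its minimizers. This proves convergence.

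Up to a constant, REML adds

$$I^{-1}\{\log\det\mathbb P[Z'WZ]-(J+1)\log\hat S(G)\}$$

to $\hat L$. By (A.1), this term is $O_P(I^{-1})\{1+\log(1+g+Jr)\}$ uniformly in $G$, so both steps still apply.

Finally, taking $\delta=0$ and $\mu=y\mathbf 1$, and using $W\preceq\mathsf K$, gives the bound on $\sigma^2$. ∎

We next record two conditions that hold at every population fit. Let $\tilde X=X-p$, $D_j=\Delta_j-\delta$ and $\mathsf D=\operatorname{diag}(D_j)$. Then

$$e=e^\circ+\mathsf D\tilde X,\qquad e^\circ=\bar Y(0)-\mu+\mathsf Dp,$$

and $(e^\circ,\mathsf D,W)$ is independent of $\tilde X$. The equations for $\mu$ and $\delta$ are $E[We]=0$ and $E[X'We]=0$. Together they give

$$0=E[\tilde X'We]=E\Big[\sum_j(\Sigma W)_{jj}D_j\Big]. \tag{A.2}$$

The matrix $G+t\Omega$ is admissible for all $t\ge0$ when $\Omega=\mathbf 1\mathbf 1'$. In the NEME model it is also admissible when $\Omega=\mathrm I_J$. The right derivative of $E[\ell]$ at $t=0$ must be nonnegative, and it equals $E[\operatorname{tr}(W\Omega)]-\sigma^{-2}E[e'W\Omega We]$. Hence

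$$E[\operatorname{tr}(W\Omega W\,\mathsf D\Sigma\mathsf D)]\le E[e'W\Omega We]\le\sigma^2E[\operatorname{tr}(W\Omega)]. \tag{A.3}$$

The first inequality averages over $X$ and drops the nonnegative term involving $e^\circ$. Both inequalities hold when variance components are zero.

### A.3 Upper bounds for the exchangeable model

Let $h=1/(1+Nr)$. The Sherman–Morrison formula gives

$$W=\mathsf K-(1-h)Nff',\qquad W\mathbf 1=Nhf,\qquad(\Sigma W)_{jj}=F_j+hK_j(\Sigma f)_j. \tag{A.4}$$

Put $\xi=Nh\,f'\Sigma\mathsf Df$ and $\zeta=N^2h^2f'\mathsf D\Sigma\mathsf Df$. We obtain

$$E\Big[\sum_jF_jD_j\Big]=-E[\xi],\qquad E[\zeta]\le\sigma^2E[Nh],\qquad\xi^2\le(f'\Sigma f)\,\zeta . \tag{A.5}$$

These follow, respectively, from (A.2), from (A.3) with $\Omega=\mathbf 1\mathbf 1'$, and from the Cauchy–Schwarz inequality for the form $\Sigma$.

*Proof of (4.4).* By (A.5) and Cauchy–Schwarz,

$$\Big|E\Big[\sum_jF_jD_j\Big]\Big|\le\sqrt{E[f'\Sigma f]\,E[\zeta]}\le\sigma\sqrt{E[f'\Sigma f]\,E[N]} .$$

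The left side equals $|\tau^F_w-\delta|\,E[\sum_jF_j]$. ∎

*Proof of Theorem 1(a).* Put $D=\Delta-\delta$, $V=NhD$ and $s=rn$. Balance gives

$$\sum_jF_jD_j=(1-\kappa)TND,\qquad\xi=\kappa TV,\qquad f'\Sigma f=\kappa T .$$

Since $ND=(1+Nr)V$, the first identity in (A.5) can be written in two ways:

$$n(\tau_w-\delta)=-\frac{\kappa}{1-\kappa}E[V],\qquad E[(\lambda+Nr)V]=0. \tag{A.6}$$

The rest of (A.5), with Jensen's inequality for the concave function $N\mapsto N/(1+Nr)$, gives

$$\kappa T\,E[V^2]\le\sigma^2E[Nh]\le\frac{\sigma^2n}{1+s}. \tag{A.7}$$

By (A.6), $E[V]=E[V\{1-t(\lambda+Nr)\}]$ for every real $t$. Applying Cauchy–Schwarz and minimizing over $t$ yields

$$E[V]^2\le E[V^2]\,\frac{\operatorname{Var}(Nr)}{E[(\lambda+Nr)^2]}=E[V^2]\,\frac{vs^2}{(s+\lambda)^2+vs^2}.$$

Combining this with (A.6) and (A.7) proves (4.2). ∎

### A.4 Sharpness for the exchangeable model

A distribution that merely satisfies the first-order conditions with equality would not suffice, since the likelihood could have a better maximum elsewhere. We therefore analyze the whole profile likelihood.

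*Proof of Theorem 1(b).* Fix $s_*>0$, and put

$$\eta=\frac{1-\kappa}\kappa=\frac1{\lambda-1},\qquad\psi(s)=(1+s)\left\{\frac1{vs^2}+\frac1{(s+\lambda)^2}\right\},\qquad\beta=\psi(s_*)^{-1/2}.$$

**Step 1: the distributions.** For a large integer $M$, let $U=M$ with probability $\omega$ and $U=1$ otherwise. If $\omega=t/M^2$, the squared coefficient of variation of $U$ tends to $t$. By continuity, we can choose $\omega$ so that it equals $v$ exactly and $\omega M^2\to v$.

Choose an integer $m\ge M^3$ for which every $mf_j$ is even. This is possible because $f$ is rational. Set

$$N=mU,\qquad d=\frac{\beta}{\omega M}1\{U=M\},\qquad\Delta=\frac{d}{\sqrt{\kappa Tm}},\qquad Y_{jk}(z)=(z-p_j)\Delta+(-1)^k. \tag{A.8}$$

Then $Q=N$, $\bar Y=\Delta\tilde X$ and $n/m\to1$ as $M\to\infty$.

**Step 2: the profile criterion.** We have

$$E[e'We]=E[\operatorname{tr}(\Sigma W)(\Delta-\delta)^2]+(\mu+\delta p)'E[W](\mu+\delta p),$$

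so the optimal $\mu$ is $-\delta p$. By (A.4), $\operatorname{tr}(\Sigma W)=\kappa TN(\eta+h)$. Reparametrize by $s=mr$ and $x=\delta\sqrt{\kappa Tm}$, and define

$$R(s)=\min_xE\Big[U\Big(\eta+\frac1{1+Us}\Big)(d-x)^2\Big].$$

Up to a constant, the profile criterion is $E\log(1+Us)+n\log\{1+R(s)/n\}$, and $\sigma^2=1+R(s)/n$.

Taking $x=0$ shows that $R(s)\le(\eta+1)\beta^2/(\omega M)=O(M)$. Since $n\ge M^3$, we have $\sigma^2\to1$ and $n\log(1+R/n)=R+O(1/M)$, uniformly in $s\ge0$.

Let

$$b=\eta+\frac1{1+Ms},\qquad a=(1-\omega)\Big(\eta+\frac1{1+s}\Big)+\omega Mb .$$

The minimizing $x$ is $\beta b/a$, and $R(s)=\beta^2b/(\omega M)-\beta^2b^2/a$. After removing the constant $\beta^2\eta/(\omega M)$, the criterion is

$$L_M(s)=E\log(1+Us)+\frac{\beta^2}{\omega M(1+Ms)}-\frac{\beta^2b^2}{a}+O(1/M).$$

Uniformly on compact subsets of $(0,\infty)$, it converges to

$$L(s)=\log(1+s)+\beta^2\Big(\frac1{vs}+\frac1{s+\lambda}-\eta\Big).$$

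The first term of $L_M$ is at least $\log(1+s)$. The second is positive, decreases in $s$, and tends to $\beta^2/(vs)$. The third is bounded uniformly in $s$ and large $M$. Since $L_M(s_*)$ is bounded, all global minimizers of $L_M$ eventually lie in a fixed compact subset of $(0,\infty)$.

**Step 3: the limit has a unique minimizer.** Differentiation gives

$$L'(s)=\frac{1-\beta^2\psi(s)}{1+s},\qquad\psi'(s)=-\frac{s+2}{vs^3}+\frac{\lambda-2-s}{(s+\lambda)^3}.$$

If $\kappa\le1/2$, then $\lambda\le2$ and $\psi'<0$. If instead $v\le27$, then

$$\psi'(s)<-\frac1{27s^2}+\frac{\lambda-s}{(s+\lambda)^3}\le0,$$

because $(s+\lambda)^3-27s^2(\lambda-s)=(2s-\lambda)^2(7s+\lambda)$. In both cases $\psi$ is strictly decreasing, so $s_*$ is the unique minimizer of $L$. Every sequence of population fits therefore has $s\to s_*$.

**Step 4: the bias.** At these fits, $x\to\beta(1+s_*)/(s_*+\lambda)$. Meanwhile $\tau_w\sqrt{\kappa Tm}=E[Ud]/E[U]\to\beta$. Hence

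$$\frac{n(\tau_w-\delta)^2}{\sigma^2}\to\frac{\beta^2(\lambda-1)^2}{\kappa T(s_*+\lambda)^2}=\frac{C}{\psi(s_*)(s_*+\lambda)^2}=C\,\Gamma_\lambda(s_*,v).$$

Choosing $s_*$ to maximize $\Gamma_\lambda(\cdot,v)$ and using part (a) proves (4.3). ∎

*Sharpness in Theorem 2.* In a balanced trial, $\tau_w^F=\tau_w$ and the right side of (4.4) is $\sigma\sqrt{C/n}$. Take $\kappa\le1/2$. Since $\Gamma_\lambda(v^{-1/4},v)\to1$ as $v\to\infty$, the claim follows from (4.3). ∎

*Proof of the corollaries.* With a common size $K$ across periods, $w=1$ gives $(n,v)=(J\bar K,\mathrm{CV}^2)$, and $w=1/N$ gives $(n,v)=(JH,\bar K/H-1)$.

For the PB-CRT, $\lambda=2$ and $C=4/\{\pi(1-\pi)\}$, so Theorem 1 gives the bounds in Corollary 1 and their sharpness. Furthermore, $\Gamma_2<1$ and

$$\Gamma_2(s,v)\le\frac{vs^2}{(1+s)(s+2)^2}\le v\,\frac{5\sqrt5-11}2,$$

where the middle expression is maximized at $s=1+\sqrt5$. Since $4(5\sqrt5-11)<0.85^2$, we obtain $c(x)\le\min(0.85x,\sqrt8)$.

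For the SW-CRT, $C/J=12q^2/\{(q-1)(q+2)^2\}$, which gives the sharp bound. Since $\lambda\le2$, we have $\Gamma_\lambda\le(2/\lambda)^2\Gamma_2$. Finally,

$$\frac CJ\Big(\frac2\lambda\Big)^2=\frac{12q^2}{(q-1)(q+1)^2}\le\frac{12}q\qquad(q\ge2),$$

and $\max_s\Gamma_2(s,x^2)=c(x)^2/8$. ∎

### A.5 Upper bounds for the nested-exchangeable model

Let $\Pi=\mathbf 1\mathbf 1'/J$.

*Proof of Theorem 3(a).* Put $z=We$. By (A.3) with $\Omega=\mathrm I_J$,

$$E\|z\|^2\le\sigma^2E[\operatorname{tr}W]\le\sigma^2E[N].$$

Let $A=\mathrm I_J-\phi\Pi$, where $\phi=Jr/(g+Jr)$, or $\phi=0$ if $G=0$. Then $0\preceq A\preceq\mathrm I_J$ and $AG=g\,\mathrm I_J$. Since $e=\mathsf K^{-1}z+Gz$, and $E[\tilde X'z]=0$ by (A.2),

$$E[\tilde X'Ae]=E[\tilde X'A\mathsf K^{-1}z].$$

Because $(\Sigma A)_{jj}=(1-\phi\kappa_0)\Sigma_{jj}$, the left side is $\operatorname{tr}(\Sigma A)(E[\bar\Delta]-\delta)$. For the right side, independence and $A^2\preceq A$ give

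$$E\|\mathsf K^{-1}A\tilde X\|^2=\sum_jE[K_j^{-2}](A\Sigma A)_{jj}\le\max_jE[K_j^{-2}]\operatorname{tr}(\Sigma A).$$

Cauchy–Schwarz and $\operatorname{tr}(\Sigma A)\ge(1-\kappa_0)\operatorname{tr}\Sigma$ complete the proof. ∎

*Proof of the bound in Theorem 3(b).* Put $u=1/K$ and $D=\Delta_1-\delta$. Then $W=a(\mathrm I_2-\Pi)+b\Pi$, where now

$$a=a(u)=\frac1{u+g},\qquad b=b(u)=\frac1{u+g+2r}.$$

Conditions (A.2) and (A.3), with $\Omega=\mathrm I_2$, become

$$E[(a+b)D]=0,\qquad E[(a^2+b^2)D^2]\le\frac{2\sigma^2}{\pi(1-\pi)}E[a+b]. \tag{A.9}$$

Let $\bar u=E[u]$, $\bar a=a(\bar u)$ and $\bar b=b(\bar u)$. We have $\bar a-a=(u-\bar u)a\bar a$, and likewise for $b$. The first part of (A.9) therefore gives

$$(\bar a+\bar b)E[D]=E[(u-\bar u)(a\bar a+b\bar b)D].$$

Applying Cauchy–Schwarz twice and then (A.9),

$$E[D]^2\le\frac{2\sigma^2\operatorname{Var}(u)}{\pi(1-\pi)}\,\chi(\bar u)\,E[a+b],\qquad\chi=\frac{a^2+b^2}{(a+b)^2}.$$

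The ratio $b/a\in(0,1]$ is nondecreasing in $u$, so $\chi$ is nonincreasing in $u$. Put $u_0=1/E[K]$, which is at most $\bar u$. As $a+b$ is concave in $K$,

$$\chi(\bar u)E[a+b]\le\frac{a(u_0)^2+b(u_0)^2}{a(u_0)+b(u_0)}\le a(u_0)\le E[K].$$

This proves the bound. ∎

### A.6 Sharpness for the nested-exchangeable model

Fix $M\in\{2,3,4,5\}$. Let $U$ equal $1$ or $M$ with equal probability, and let $K=mU$ with $m$ even. Use outcomes of the form (A.8), with

$$\Delta=d\sqrt{\frac2{\pi(1-\pi)m}},\qquad d=\beta\,1\{U=M\},\qquad\beta^2=\frac{(M+1)^3}{2M^2}.$$

Put $s_1=mg$, $s_2=m(g+2r)$ and $x=\delta\sqrt{\pi(1-\pi)m/2}$. Here $\operatorname{tr}(\Sigma W)=\pi(1-\pi)(a+b)/2$. Profiling as in Step 2 of A.4, the residual term is now bounded in $m$. Thus, as $m\to\infty$, $\sigma\to1$ and the criterion converges uniformly, up to a constant, to

$$L(s_1,s_2)=\sum_{l=1}^2E\log(1+Us_l)+\min_x\sum_{l=1}^2E\left[\frac{(d-x)^2}{1/U+s_l}\right].$$

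Minimizing the two summands separately gives $L(s_1,s_2)\ge L_1(s_1)+L_1(s_2)$, with equality at the origin. Here

$$L_1(s)=E\log(1+Us)+\frac{\beta^2}{2(y_1+y_2)},\qquad y_1=1+s,\quad y_2=\frac1M+s .$$

The derivative $L_1'(s)$ has the sign of

$$\frac{(y_1+y_2)^3}{2y_1y_2}-\beta^2,$$

which vanishes at $s=0$. The fraction has logarithmic derivative $6/(y_1+y_2)-(y_1+y_2)/(y_1y_2)$. This is positive, since $1\le y_1/y_2\le5<3+2\sqrt2$. Hence $L_1$ is strictly increasing, and every sequence of population fits has $(s_1,s_2)\to(0,0)$.

It follows that $x\to\beta M/(M+1)$, and

$$(x-E[d])^2\to\frac{(M+1)(M-1)^2}{8M^2}=E[U]\operatorname{Var}(1/U).$$

After rescaling, the ratio of the two sides in Theorem 3(b) tends to one. ∎

### A.7 The finite-sample bound

*Proof of Proposition 1.* By (A.4),

$$e'We=\frac{K_0K_1}N(e_1-e_0)^2+Nh(f'e)^2,$$

and the chosen weight satisfies $wK_0K_1/N=1$. At the ML fit, put $z_i=N_ih_if_i'e_i$.

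The follow-up mean in each arm is a free parameter. Its score equation says that $e_{i1}-e_{i0}+w_if_{i1}z_i$ sums to zero within that arm. Therefore

$$\hat\delta_{FEw}-\hat\delta=\frac2I\sum_i(2X_{i1}-1)(e_{i1}-e_{i0})=-\frac2I\sum_i(2X_{i1}-1)w_if_{i1}z_i .$$

The right derivative of $\sum_iw_i\ell_i$ in $r$ is nonnegative, so $\sum_iw_iz_i^2\le\hat\sigma^2\sum_iw_iN_i$. Cauchy–Schwarz gives the first claim.

When $K_0=K_1$, this bound equals $\hat\sigma\{8I^{-1}\sum_i1/K_i\}^{1/2}$. As in Lemma 1,

$$\hat\sigma^2\le\frac1I\sum_i\frac1{N_i}\sum_{j,k}(Y_{ijk}-y)^2\quad\text{for every }y,$$

so $E[\hat\sigma^2]\le\sigma_Y^2$. Taking expectations, applying Cauchy–Schwarz and using the unbiasedness of $\hat\delta_{FEw}$ gives the second claim. ∎
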